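\documentclass[11pt,reqno]{amsart}
\usepackage{microtype}
\usepackage[dvipsnames]{xcolor}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=Maroon,citecolor=OliveGreen]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conjecture}{Conjecture}

\newcommand{\R}{\mathbf{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\numberwithin{equation}{section}

\begin{document}
\title[Shifted R\'enyi Divergence]{A Short Resolution of the Shifted R\'enyi Divergence Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Altschuler and Chewi conjectured that a translation is the best way to spend a sub-Gaussian transport budget when bringing one Gaussian close to another in R\'enyi divergence of order $q$. Aggarwal proved this for $q=1$ and disproved it in all nondegenerate cases with $q>1$. We give a simpler proof. To beat the translation, leave a small mass $14\eps$ where it is and move a mass $\eps$ in the tail twice as far. With $14$ replaced by a suitable constant, the argument works for every Orlicz function.
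\end{abstract}

\maketitle

\section{Introduction}

In their work on warm starts for log-concave sampling, Altschuler and Chewi \cite{AC} proposed a formula for the shifted R\'enyi divergence between two Gaussians. Aggarwal \cite[Theorems 4 and 8]{Agg} showed that it is correct at order $1$ and, degenerate cases aside, incorrect at all higher orders. This note gives a shorter, self-contained proof of that result. We first fix the definitions.

An \emph{Orlicz function} is a convex function $\psi:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. Such a function is an increasing bijection of $[0,\infty)$ and grows at least linearly at infinity. For a random vector $Z$ and probability measures $\mu,\mu'$ on Euclidean space $\R^d$, put
\[
\norm{Z}_\psi=\inf\{\lambda>0:\ee\,\psi(\norm{Z}/\lambda)\le1\},\qquad
W_\psi(\mu,\mu')=\inf_{X\sim\mu,\ X'\sim\mu'}\norm{X-X'}_\psi,
\]
the second infimum being over all couplings. The R\'enyi divergences of order $q>1$ and of order $1$ are
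\[
R_q(\mu\|\nu)=\frac1{q-1}\log\int\Big(\frac{d\mu}{d\nu}\Big)^q d\nu,\qquad
R_1(\mu\|\nu)=\KL(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu,
\]
with the value $+\infty$ unless $\mu\ll\nu$. They are nonnegative by Jensen's inequality. Given a budget $w\ge0$, call $\mu'$ \emph{feasible} if $W_\psi(\mu,\mu')\le w$. The \emph{shifted R\'enyi divergence} is
\[
R^{(w)}_{q,\psi}(\mu\|\nu)=\inf\{R_q(\mu'\|\nu):\mu'\text{ feasible}\}.
\]

From now on $\sigma>0$ and $x\in\R^d$ are fixed, $\gamma_z=N(z,\sigma^2I_d)$ has density $p_z$, and
\[
\mu=\gamma_x,\qquad \nu=\gamma_0,\qquad m=\norm{x},\qquad s=w\,\psi^{-1}(1).
\]
Let $c^*=(1-s/m)_+$, with $c^*=0$ if $m=0$. The translate $\gamma_{c^*x}$ is feasible, because the constant displacement $x-c^*x$ has length at most $s$ and hence Orlicz norm at most $w$.

\begin{conjecture}[{\cite[Conjecture B.1]{AC}, as stated in \cite{Agg}}]
If $\psi(t)=\psi_2(t):=e^{t^2}-1$, so that $s=w\sqrt{\log2}$, then this translate is optimal at every order $q\ge1$:
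\[
R^{(w)}_{q,\psi}(\mu\|\nu)=R_q(\gamma_{c^*x}\|\nu)=\frac{q(m-s)_+^2}{2\sigma^2}.
\]
\end{conjecture}

For $q=1$ we follow the idea of \cite{Agg}, in a more compact form. The real simplification is for $q>1$. There Aggarwal perturbs the translate by shrinking its variance in one direction. This requires evaluating the exponential moment of a squared Gaussian, solving the budget equation for the new mean, reducing to one dimension, and differentiating the formula for the R\'enyi divergence between Gaussians of unequal variances. We also perturb the translate and check the sign of a derivative, but all four of these steps disappear. Our displacement has length $0$, $s$ or $2s$, so its cost is a sum of three terms, and the derivative is a combination of four terms of a geometric progression. The form of $\psi$ plays no role, so the negative result, proved in \cite{Agg} for $\psi_2$, extends to every Orlicz function. Our competitors, unlike those in \cite{Agg}, are not Gaussian.

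Testing optimality by adding a small signed density is a standard device in optimal transport \cite[Chapter 7]{San}, and first-order conditions for minimizing $\KL$ over a $W_2$ ball appear in \cite[Section 5]{LBD}. What we contribute is the choice of perturbation.

Both cases rest on the Gaussian likelihood ratio
\begin{equation}\label{eq:ratio}
\frac{p_z(y)}{p_0(y)}=\exp\Big(\frac{\langle z,y\rangle}{\sigma^2}-\frac{\norm{z}^2}{2\sigma^2}\Big).
\end{equation}
It also gives the familiar formula behind the second equality in the conjecture,
\begin{equation}\label{eq:gauss}
R_q(\gamma_z\|\nu)=\frac{q\norm{z}^2}{2\sigma^2}.
\end{equation}
For $q=1$, integrate the logarithm of \eqref{eq:ratio} against $\gamma_z$. For $q>1$, integrate the identity $p_z^q\,p_0^{1-q}=e^{q(q-1)\norm{z}^2/(2\sigma^2)}p_{qz}$ over $\R^d$.

\section{The case \texorpdfstring{$q=1$}{q=1}}

As in \cite{Agg}, Jensen's inequality limits how far the mean can move. We then conclude with an instance of the classical Pythagorean identity for relative entropy (cf.\ \cite{Csi}), which we verify directly.

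\begin{theorem}\label{thm:one}
For every Orlicz function $\psi$ and every $w\ge0$,
\[
R^{(w)}_{1,\psi}(\mu\|\nu)=\frac{(m-s)_+^2}{2\sigma^2},
\]
and $\gamma_{c^*x}$ is a minimizer. In particular, the conjecture holds at $q=1$.
\end{theorem}

\begin{proof}
Let $\mu'$ be feasible and let $\lambda>w$. Some coupling of $X\sim\mu$ and $X'\sim\mu'$ satisfies $\ee\,\psi(\norm{X-X'}/\lambda)\le1$, and then $\ee\norm{X-X'}\le\lambda\psi^{-1}(1)$ by Jensen's inequality. Thus $\mu'$ has a mean $z$, and letting $\lambda\downarrow w$ gives $\norm{x-z}\le s$.

By \eqref{eq:ratio}, $\log(p_z/p_0)$ is affine and its integral against $\mu'$ is $\norm{z}^2/(2\sigma^2)$. Hence
\[
\KL(\mu'\|\nu)=\KL(\mu'\|\gamma_z)+\int\log\frac{p_z}{p_0}\,d\mu'
\ \ge\ \frac{\norm{z}^2}{2\sigma^2}\ \ge\ \frac{(m-s)_+^2}{2\sigma^2}.
\]
The feasible measure $\gamma_{c^*x}$ gives equality throughout.
\end{proof}

\section{The case \texorpdfstring{$q>1$}{q>1}}

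Let $\psi$ be any Orlicz function, let $q>1$, and suppose $0<s<m$. Put $v=sx/m$, so that $\norm{v}=s$ and the conjectured minimizer is $\gamma_{x-v}$. Set
\[
K=\psi(2s/w)-1>0,\qquad r=e^{(q-1)s(m-s)/\sigma^2}>1,
\]
and fix a positive integer $n$ with $r^n>K$. Under the cost $t\mapsto\psi(t/w)$, steps of length $0$, $s$ and $2s$ cost $0$, $1$ and $K+1$. So cancelling $K$ steps of length $s$ pays for doubling one. For $\psi_2$ we have $K=14$.

We cancel steps that end near the origin and double steps that end near $(n+1)v$. Let $u_k$ be the uniform probability density on the unit ball centred at $kv$, and define
\[
\mu'_\eps(dy)=\big(p_{x-v}(y)+\eps h(y)\big)\,dy,\qquad h=K(u_1-u_0)+(u_n-u_{n+1}).
\]

\begin{lemma}\label{lem:feasible}
For all small $\eps>0$, $\mu'_\eps$ is a feasible probability measure.
\end{lemma}

\begin{proof}
Since $p_{x-v}$ is continuous and positive, $p_{x-v}\ge K\eps u_0+\eps u_{n+1}$ for small $\eps$. We can therefore sample $Y\sim\gamma_{x-v}$ as a mixture: from $u_0$ with probability $K\eps$, from $u_{n+1}$ with probability $\eps$, and from the normalized remainder otherwise. In these three cases let $X'$ be $Y+v$, $Y-v$ and $Y$, respectively. This replaces $u_0$ by $u_1$ and $u_{n+1}$ by $u_n$ in the mixture, so $X'\sim\mu'_\eps$.

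The vector $X=Y+v$ has law $\mu$, and $\norm{X-X'}$ equals $0$, $2s$ and $s$ in the three cases. Hence
\[
\ee\,\psi(\norm{X-X'}/w)=K\eps\cdot0+\eps\cdot(K+1)+(1-K\eps-\eps)\cdot1=1.\qedhere
\]
\end{proof}

It remains to see that the exchange lowers the divergence.

\begin{theorem}\label{thm:big}
Let $\psi$ be any Orlicz function, $q>1$ and $0<s<m$. For all small $\eps>0$,
\[
R^{(w)}_{q,\psi}(\mu\|\nu)\ \le\ R_q(\mu'_\eps\|\nu)\ <\ \frac{q(m-s)^2}{2\sigma^2}.
\]
In particular, the conjecture fails for all such $q$, $s$ and $m$, in every dimension and for every $\sigma>0$.
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:feasible}. By \eqref{eq:gauss} the right-hand side is $R_q(\mu'_0\|\nu)$, so for the second we need only show that
\[
F(\eps)=e^{(q-1)R_q(\mu'_\eps\|\nu)}=\int(p_{x-v}+\eps h)^q\,p_0^{1-q}\,dy
\]
has a negative derivative at $0$. We may differentiate under the integral, since $h$ is bounded and vanishes off a compact set, on which both Gaussian densities are bounded above and away from zero. Thus
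\[
F'(0)=q\int gh\,dy,\qquad g=(p_{x-v}/p_0)^{q-1}.
\]
As $\langle x-v,v\rangle=s(m-s)$, equation \eqref{eq:ratio} gives $g(y+v)=r\,g(y)$. Therefore $\int gu_k\,dy=Ar^k$, where $A=\int gu_0\,dy>0$, and
\[
F'(0)=qA\big(K(r-1)+r^n-r^{n+1}\big)=qA(r-1)(K-r^n)<0.\qedhere
\]
\end{proof}

The restriction $0<s<m$ cannot be relaxed. If $s\ge m$, then $\nu$ is feasible and the conjectured value $0$ is correct. If $s=0$, the proof of Theorem~\ref{thm:one} couples any feasible $\mu'$ to $\mu$ with $\ee\norm{X-X'}$ arbitrarily small, so $\mu'=\mu$ and the conjecture reduces to \eqref{eq:gauss}.

\end{document}
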